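# Multi-Stage RL with Nested Decision-Estimation Coefficients: Pre-Training, Fine-Tuning, and Reward-Free Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) agents are often trained in stages: they explore before the task is known, are fine-tuned once it is announced, and cannot return to an earlier environment. The theory of the Decision-Estimation Coefficient (DEC) covers one stage of interaction. We develop it for any number of stages, assuming a bounded terminal loss and finite sets of models, policies, observations, tasks and decisions.

First, we introduce the *Nested DEC* and show that it characterizes the feasible per-stage budgets for every model class $\mathcal M$. At constant failure probability, our upper and lower bounds differ by a factor $O(\log|\mathcal M|)$ in the budgets and a constant factor in that probability, whatever the number of stages or tasks.

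Second, we show that its Kullback–Leibler version is exact for contextual problems with $N\to\infty$ hypotheses and budgets proportional to $\log N$. It gives the best accuracy attainable with vanishing failure probability, in the worst case over hypothesis classes. In the same limit, we determine how many pre-training episodes are needed to replace one fine-tuning episode for every family of terminal losses. The answer is the largest ratio of the concave envelope of the environment's information capacity to the capacity itself.

## 1 Introduction

A central aim of RL theory is a complexity measure that tells us how many episodes a learning problem requires. Foster et al. (2021) proposed the Decision-Estimation Coefficient for this purpose. Chen, Mei and Bai (2022) extended it to PAC and reward-free learning, and gave one algorithmic template for these goals: Estimation-to-Decisions (E2D) with Tempered Aggregation.

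Their Reward-Free DEC has a distinctive feature. The reward is chosen after the exploration policy and before the output policy, so the coefficient records *when* the learner receives information. This raises three questions.

First, reward-free learning permits no interaction after the task is announced, although pre-training is usually followed by fine-tuning. Which combinations of budgets suffice, and what should the earlier stages explore? Second, the reward-free upper bound has a factor $\log|\mathcal M|$ that the lower bound lacks. Is this factor real, and what is the right constant? Third, how much does it cost to explore without knowing the task?

We address these questions for the finite problems with bounded terminal loss defined in Section 2.

- **A characterization for every class (Section 3).** We define the Nested DEC and an algorithm, Nested E2D. For every vector $n$ of per-stage budgets, the minimax risk satisfies
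$$\tfrac12\,\mathrm{ndec}_{2n}\le \mathrm{Risk}^\star(n)\le \inf_{\lambda>0}\{\mathrm{ndec}_{\lambda n}+2\lambda\log|\mathcal M|\}.$$
The same coefficient appears on both sides, and the constants do not depend on the number of stages. We also show that each alternation between stages in its definition is needed.
- **An exact limit (Section 4).** The KL version of the upper bound is tight, with leading constant one, over contextual classes of size $N\to\infty$. This holds for every base problem, including reward-free learning. The statement is worst-case over classes, with budgets proportional to $\log N$ and vanishing failure probability.
- **Exact exchange rates (Section 5).** In this limit, an environment enters all learning goals through one function, its information capacity. Knowing the task in advance is useless for every family of losses if and only if this function is concave.

**Related work** Appendix A discusses earlier work and the origins of the techniques we use.

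## 2 Preliminaries

**Pipelines** Let $\mathcal M$ be a finite set of at least two models, containing the true model $M^\star$. An *environment* has a finite policy set $\Pi$, a finite observation set $\mathcal O$, and a distribution $P^M(\pi)\in\Delta(\mathcal O)$ for each $M$ and $\pi$. In an episodic MDP, the observation is the trajectory, including any rewards that are shown.

A *pipeline* consists of environments $(\Pi_i,\mathcal O_i,P_i)_{i\le K}$, finite instruction sets $(\mathcal U_i)_{i\le K}$, a finite decision set $\mathcal D$, and a loss $\ell(M,u,d)\in[0,1]$, where $u=(u_1,\dots,u_K)$. Given budgets $n\in\mathbb Z_{\ge0}^K$, learning proceeds as follows.

1. For $i=1,\dots,K$, the learner adaptively plays $n_i$ episodes in environment $i$. An instruction $u_i\in\mathcal U_i$ is then announced.
2. The learner outputs $q\in\Delta(\mathcal D)$ and suffers $\mathbf{SubOpt}=\ell(M^\star,u,q):=\mathbb E_{d\sim q}\,\ell(M^\star,u,d)$.

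Instructions may depend on $M^\star$ and on the past. Let $\mathrm{Risk}^\star(n)$ be the infimum over learners of the largest value of $\mathbb E[\mathbf{SubOpt}]$ over models and instruction rules. Our lower bounds use only instructions fixed in advance.

**Learning goals** PAC learning has $K=1$ and no instruction, and $\ell$ is the suboptimality of the output policy. In reward-free learning, $K=1$ and $u_1$ is the reward function. Pre-training followed by fine-tuning has $K=2$, with the reward function announced between the stages. A reward that must itself be learned can be made part of $M$ and shown only in the second environment.

To require accuracy $\varepsilon$ with a given probability, take $\ell$ to be the indicator that the suboptimality exceeds $\varepsilon$.

### 2.1 The Nested DEC

Write $D_{\rm H}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. For $p\in\Delta(\Pi_i)$ and a randomized reference model $\bar\mu\in\Delta(\mathcal M)$, let
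$$D_i(M;p,\bar\mu)=\mathbb E_{\pi\sim p}\,\mathbb E_{\bar M\sim\bar\mu}\,D_{\rm H}^2\big(P_i^M(\pi),P_i^{\bar M}(\pi)\big).$$

**Definition 1 (Nested DEC).** For $\gamma\in[0,\infty)^K$,
$$\mathrm{ndec}_\gamma=\sup_{\bar\mu_1}\inf_{p_1}\max_{u_1}\ \cdots\ \sup_{\bar\mu_K}\inf_{p_K}\max_{u_K}\ \inf_q\max_M\Big\{\ell(M,u,q)-\sum_{i=1}^K\gamma_iD_i(M;p_i,\bar\mu_i)\Big\}.$$

This is nonincreasing in $\gamma$. For $K=1$ it recovers the Reward-Free DEC of Chen et al. (2022), or, without an instruction, their Explorative DEC with the Hellinger divergence.

We will use the values of the remaining game, given a *penalty vector* $c\in\mathbb R^{\mathcal M}$:
$$W_{K+1}(c;u)=\min_q\max_M\{\ell(M,u,q)-c(M)\},$$
$$W_i(c;u_{<i})=\sup_{\bar\mu}\min_p\max_{u_i}W_{i+1}\big(c+\gamma_iD_i(\cdot\,;p,\bar\mu);u_{\le i}\big).\tag{1}$$
Thus $\mathrm{ndec}_\gamma=W_1(0)$.

## 3 Nested E2D with Tempered Aggregation

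**Algorithm description** Algorithm 1 runs a single Tempered Aggregation estimator through all stages. It also keeps a penalty for each model, recording how strongly that model has disagreed with the estimator. Each episode is chosen to make the rest of the pipeline as easy as possible.

> **Algorithm 1 (Nested E2D).** Input $\lambda>0$. Set $\gamma=\lambda n$, $c_1=0$ and $\mu^1=\mathrm{Unif}(\mathcal M)$.
>
> 1. In each episode $t$ of stage $i$, choose
> $$p^t\in\arg\min_p\max_{u_i}W_{i+1}\big(c_i+\gamma_iD_i(\cdot\,;p,\mu^t);u_{\le i}\big).$$
> 2. Play $\pi^t\sim p^t$, observe $o^t$, and set $\mu^{t+1}(M)\propto\mu^t(M)\sqrt{P_i^M(o^t|\pi^t)}$.
> 3. At the end of stage $i$, set $c_{i+1}=c_i+\lambda\sum_{t\in\text{stage }i}D_i(\cdot\,;p^t,\mu^t)$ and receive $u_i$.
> 4. After stage $K$, output a minimizer $q$ in $W_{K+1}(c_{K+1};u)$.

**Theorem 2 (Upper bound).** *For every pipeline, Algorithm 1 satisfies*
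$$\mathbb E[\mathbf{SubOpt}]\le\mathrm{ndec}_{\lambda n}+2\lambda\log|\mathcal M|.$$
*With probability at least $1-\delta$, it satisfies $\mathbf{SubOpt}\le\mathrm{ndec}_{\lambda n}+2\lambda\log(|\mathcal M|/\delta)$.*

**Proof overview** One-stage E2D averages its output policies. An intermediate stage has no output policy, so we average penalty vectors instead. The functions $W_i$ are convex, so the value of the remaining game never increases. The estimation error is paid once for the whole pipeline (Appendix C.1).

**Lower bound** The same coefficient bounds the risk from below, without localization.

**Theorem 3 (Lower bound).** *For every pipeline, every $n$ and every $s>1$,*
$$\mathrm{Risk}^\star(n)\ge(1-1/s)\,\mathrm{ndec}_{sn}.$$

The proof is in Appendix C.2. Taking $\lambda=\delta/(2\log|\mathcal M|)$ and $s=2$ gives the following.

**Corollary 4 (Feasible budgets).** *Let $\delta>0$. If $\mathrm{ndec}_\gamma\le\delta$, then the budgets $n_i=\lceil2\gamma_i\log|\mathcal M|/\delta\rceil$ achieve risk at most $2\delta$. Conversely, if budgets $n$ achieve risk at most $\delta$, then $\mathrm{ndec}_{2n}\le2\delta$.*

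For the indicator loss and constant $\delta$, this determines the trade-off between the stages up to $O(\log|\mathcal M|)$, with no loss in the accuracy $\varepsilon$.

**The order of the stages** One might hope for a coefficient that looks only at which environments are available. The next result rules this out (proof in Appendix C.3).

**Proposition 5.** *For all $K,m\ge2$, there is a pipeline with $2m^{K-1}$ models and no instructions such that $\mathrm{Risk}^\star(n)\ge\frac12(1-\sum_in_i/m)$. After any two adjacent stages are exchanged, one episode per stage gives zero risk.*

Suppose that some $\sup_{\bar\mu_{i+1}}$ in Definition 1 is moved in front of $\inf_{p_i}$. The resulting value is at most the Nested DEC of the exchanged pipeline, which is at most zero at $\gamma=(2,\dots,2)$ by Theorem 3. For large $m$, Theorem 2 is therefore false for the modified coefficient.

## 4 Exact limits under function approximation

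### 4.1 A dual formula

Define $\mathrm{ndec}^{\rm KL}_\gamma$ by Definition 1, with
$$D_i(M;p,Q)=\mathbb E_{\pi\sim p}\,\mathrm{KL}\big(P_i^M(\pi)\,\|\,Q(\pi)\big).$$
The reference is now any kernel $Q:\Pi_i\to\Delta(\mathcal O_i)$ for which all these divergences are finite.

The *capacity* of environment $i$ at a prior $\mu$ is the largest mutual information that one episode can provide:
$$\mathrm{Cap}_i(\mu)=\max_{\pi\in\Pi_i}I(M;o),\qquad M\sim\mu,\quad o\sim P_i^M(\pi).$$

**Definition 6 (Disclosure scheme).** A *scheme* is a finitely supported joint law of signals $S_1,\dots,S_{K+1}$, instructions $u$ and a model $M$, in which $S_{i+1}$ determines $S_i$ and $u_i$. Let $\mu_i$ be the law of $M$ given $S_i$. The *risk* and the *costs* of the scheme are
$$\rho=\mathbb E\Big[\min_d\mathbb E[\ell(M,u,d)\mid S_{K+1}]\Big],\qquad C_i=\mathbb E[\mathrm{Cap}_i(\mu_i)].$$

**Proposition 7 (Duality).** *We have $\mathrm{ndec}^{\rm KL}_\gamma=\sup\{\rho-\sum_i\gamma_iC_i\}$, where the supremum is over schemes. For $a\in[0,\infty)^K$, it follows that*
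$$\Phi(a):=\inf_{\lambda>0}\{\mathrm{ndec}^{\rm KL}_{\lambda a}+\lambda\}=\sup\Big\{\rho:\ \sum_ia_iC_i\le1\Big\}.\tag{2}$$

The proof is in Appendix D.1.

### 4.2 The Nested DEC is exact

**Definition 8 (Contextual lift).** A *lift* of a pipeline consists of a finite context set $\mathcal X$, a known distribution $\nu$ on it, and a known class $\mathcal F$ of maps $\mathcal X\to\mathcal M$ containing the truth $f^\star$. Each episode begins with a fresh, observed $x\sim\nu$ and is played in the model $f^\star(x)$. Instructions and outputs are functions of $x$, and
$$\mathbf{SubOpt}=\mathbb E_{x\sim\nu}\,\ell\big(f^\star(x),u(x),q(x)\big).$$

**Theorem 9 (Exact limit).** *Fix a pipeline and $a\in[0,\infty)^K$, and let $n_i=\lceil a_i\log N\rceil$.*

*(a) If $\varepsilon>\Phi(a)$, there is a sequence $\delta_N\to0$ such that every lift with $|\mathcal F|\le N$ admits a learner with $\mathbb P(\mathbf{SubOpt}>\varepsilon)\le\delta_N$ for all $f^\star$ and all instruction rules.*

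*(b) If $\varepsilon<\Phi(a)$, there is $\delta>0$ such that, for all large $N$, some lift with $|\mathcal F|\le N$ forces every learner to have $\mathbb P(\mathbf{SubOpt}>\varepsilon)\ge\delta$ for some $f^\star$ and some fixed instructions.*

**Proof overview** The difficulty is in (b). An instruction that makes the problem hard is correlated with $f^\star$, so announcing it could identify $f^\star$. We arrange the hypotheses in a tree, so that the $i$-th instruction reveals at most the first $i$ branches of the true path.

If the learner knew how many candidates each level contained, it could concentrate on decoding one level. We therefore place all allocations of $\log N$ among the levels in one class. For any learner, some allocation keeps every level hidden for as long as it is needed (Appendices D.2 and D.3).

**Relationship to the Hellinger bound** A lift is itself a pipeline with model set $\mathcal F$. Let $B(a)=\inf_{\lambda>0}\{\mathrm{ndec}_{\lambda a}+2\lambda\}$, computed for the base pipeline.

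**Proposition 10.** *With the budgets of Theorem 9, Theorem 2 bounds the minimax risk of every lift with $|\mathcal F|\le N$ by $B(a)$. If $P_i^M(o|\pi)\le VP_i^{M'}(o|\pi)$ for all $i,M,M',\pi,o$, then $\Phi(a)\ge B\big(2(2+\log V)\,a\big)$.*

The proof is in Appendix D.4. With bounded likelihood ratios, the logarithmic factor in Theorem 2 is thus necessary in the worst case over lifts. This includes the factor in the reward-free bound of Chen et al. (2022).

## 5 Instantiation: exchange rates between episodes

**The price of not knowing the task** Consider two stages in the same environment, with the task announced between them. Then $\Phi(a,0)$ describes reward-free learning, and $\Phi(0,a)$ describes learning with a known task. A *task family* is any choice of $\mathcal U_1$, $\mathcal D$ and $\ell$; the losses need not come from MDP rewards. Let $\mathrm{cav}\,\mathrm{Cap}$ be the least concave function above $\mathrm{Cap}$.

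**Theorem 11.** *For every environment and $\kappa\ge1$, the following are equivalent.*

1. *$\mathrm{cav}\,\mathrm{Cap}\le\kappa\,\mathrm{Cap}$ on $\Delta(\mathcal M)$.*
2. *For every task family and all $a_1,a_2,a\ge0$, we have $\Phi(a_1+\kappa a,\,a_2)\le\Phi(a_1,\,a_2+a)$.*
3. *For every task family and all $a\ge0$, we have $\Phi(\kappa a,0)\le\Phi(0,a)$.*

The worst-case number of pre-training episodes needed to replace one fine-tuning episode is therefore exactly
$$\sup_{\mu:\,\mathrm{Cap}(\mu)>0}\frac{\mathrm{cav}\,\mathrm{Cap}(\mu)}{\mathrm{Cap}(\mu)},$$
provided that $\mathrm{Cap}$ is not identically zero. Mutual information is concave in $\mu$, so summing it over policies shows that $\mathrm{cav}\,\mathrm{Cap}\le|\Pi|\,\mathrm{Cap}$.

**Comparing environments** The capacity also decides when one source of experience can replace another.

**Theorem 12.** *Let $\mathsf E,\mathsf E'$ be environments on $\mathcal M$, and let $\kappa>0$. Then $\mathrm{Cap}_{\mathsf E'}\le\kappa\,\mathrm{Cap}_{\mathsf E}$ if and only if, in every pipeline, replacing a stage in $\mathsf E'$ with budget $a$ by a stage in $\mathsf E$ with budget $\kappa a$ never increases $\Phi$.*

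**Example 13.** There are $A$ doors, and $M\in\{0,1\}^A$ records which are open. In either stage, an episode inspects one door. The task $u\in[A]$ asks whether door $u$ is open, under the 0–1 loss. Writing $h$ for the binary entropy in nats,
$$\Phi(a_1,a_2)=\frac12\min\Big\{1,\ \frac1{a_1h(\frac1{2A})+a_2\log2}\Big\}.$$
One fine-tuning episode is worth exactly $\log2/h(\frac1{2A})\sim2A/\log_2A$ pre-training episodes. $\Diamond$

The proofs for this section are in Appendix E.

## 6 Conclusion

For finite pipelines with a bounded terminal loss, the Nested DEC characterizes the feasible budgets up to a logarithmic factor at constant risk. Its KL version gives the exact worst-case limit over large contextual classes.

We have not treated regret incurred during the stages, and our algorithms need not be computationally efficient. The constant $\delta$ in Theorem 9(b) depends on $\varepsilon$, $a$ and the pipeline. The exact limit at a fixed failure probability remains open.

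## A Related work

**Decision-estimation coefficients** E2D, its contextual and KL variants, the Bayesian dual of the DEC, and lower bounds by simulation against a reference model come from Foster et al. (2021). The closest work is Chen et al. (2022), from which we take the Tempered Aggregation estimator and the one-stage coefficients. Foster et al. (2023) and Chen et al. (2024) sharpened the one-stage lower bounds. In these works, the learner may use the same policies and feedback throughout its interaction.

**Reward-free learning and pre-training** Reward-free learning was introduced by Jin et al. (2020). Its cost relative to reward-aware learning has been studied in particular classes (e.g. Wagenmaker et al., 2022). Ye et al. (2023) study pre-training over a distribution of environments. Lower bounds containing the log-cardinality of the class are known for particular structures, including low-rank MDPs (arXiv:2612.28975).

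**Techniques** The schemes in Proposition 7 use the splitting of beliefs of Aumann and Maschler (1995) and Kamenica and Gentzkow (2011). Lemma B.2 is a one-sided form of the Hellinger chain rule (Jayram, 2009; Foster et al., 2024).

Our tree is a superposition code (Cover, 1972). Lemma B.3 adapts soft covering (Wyner, 1975; Han and Verdú, 1993) to an observer who sees the codebook and controls the channel. Contexts consisting of independent random predictions appear in lower bounds for bandits with expert advice (Ito, 2024; Chase et al., 2025).

Theorem 12 is in the spirit of Blackwell (1953). With one policy and $\kappa=1$, its condition is the "more capable" order of Körner and Marton (1977).

## B Technical tools

We extend learners arbitrarily to transcripts that have probability zero under every model.

### B.1 The value of the remaining game

**Lemma B.1.** *For either divergence, $W_i(\cdot\,;u_{<i})$ is convex and 1-Lipschitz in the sup norm. Suppose Steps 1, 3 and 4 of Algorithm 1 are run with an arbitrary sequence of references. Then, for every $M$ and all instructions,*
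$$\ell(M,u,q)\le W_1(0)+c_{K+1}(M).$$

*Proof.* Maxima and suprema preserve convexity, as does minimizing a jointly convex function over a convex set. Since $D_i$ is linear in $p$, convexity follows from (1) by backward induction. These operations also preserve the Lipschitz property, so the minima in (1) are attained.

If $n_i>0$, then $c_{i+1}$ is the average of the $n_i$ vectors $c_i+\gamma_iD_i(\cdot\,;p^t,\mu^t)$, where $\mu^t$ denotes the reference used. By Step 1 and (1), each of them has $W_{i+1}$-value at most $W_i(c_i;u_{<i})$, for every $u_i$. Convexity gives
$$W_{i+1}(c_{i+1};u_{\le i})\le W_i(c_i;u_{<i}).$$
If $n_i=0$, this is immediate from (1). Hence $W_{K+1}(c_{K+1};u)\le W_1(0)$, and the claim follows from Step 4. $\square$

### B.2 Change of measure

**Lemma B.2.** *Let $\mathbb P,\mathbb Q$ be the laws of the transcript of one learner under two sequences of observation kernels. Let $H_t^2$ be the squared Hellinger distance between the two observation laws for the policy played in episode $t$. For every function $F$ of the transcript with values in $[0,1]$, and every $s>1$,*
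$$\mathbb E_{\mathbb Q}F\le\frac{s}{s-1}\,\mathbb E_{\mathbb P}F+s\,\mathbb E_{\mathbb Q}\sum_tH_t^2 .$$

*Proof.* Let $y_t$ be the square root of the likelihood ratio ($\mathbb P$ over $\mathbb Q$) of the $t$-th observation. Under $\mathbb Q$, given the past and the policy,
$$\mathbb E(1-y_t)=H_t^2/2,\qquad\mathbb E(1-y_t)^2\le H_t^2.$$
Let $\phi(r)=(1-r)_+^2$, whose derivative is 2-Lipschitz. For $0\le r\le1$,
$$\mathbb E\phi(ry_t)\le\phi(r)+2r(1-r)\,\mathbb E(1-y_t)+r^2\,\mathbb E(1-y_t)^2\le\phi(r)+H_t^2.$$
For $r>1$, the outer inequality holds because $\phi(ry_t)\le(1-y_t)^2$. Therefore $R=\prod_ty_t$ satisfies $\mathbb E_{\mathbb Q}\phi(R)\le\mathbb E_{\mathbb Q}\sum_tH_t^2$.

Since $\sqrt F\le R\sqrt F+(1-R)_+$, we have $F\le\frac s{s-1}R^2F+s\,\phi(R)$. Take expectations and use $\mathbb E_{\mathbb Q}[R^2F]\le\mathbb E_{\mathbb P}F$. $\square$

### B.3 Concealing an index from an adaptive observer

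Fix kernels $\omega(z|s)$ and $P(o|z,\pi)$ on finite sets, a function $g(z,\pi)$, and constants $c,\eta>0$. Let $\bar P(o|s,\pi)$ and $\bar g(s,\pi)$ be the averages of $P$ and $g$ over $z\sim\omega(\cdot|s)$. Let $I(s,\pi)$ be the mutual information between $z\sim\omega(\cdot|s)$ and $o\sim P(\cdot|z,\pi)$.

An observer with arbitrary initial information plays $T\le cb$ rounds. In round $t$ it receives data that include $s_t$ and $z_t^1,\dots,z_t^{N'}$. Given its past $\mathcal H_{t-1}$ and $s_t$, the $z_t^j$ are i.i.d. with law $\omega(\cdot|s_t)$. The remaining data are arbitrary. It then selects $\pi_t$ and sees $o_t$.

Consider two experiments that differ only in how $o_t$ is drawn.

- Under $\mathbb P$, a hidden index $J$ is drawn independently and uniformly from $[N']$, and $o_t\sim P(\cdot|z_t^J,\pi_t)$.
- Under $\mathbb Q$, $o_t\sim\bar P(\cdot|s_t,\pi_t)$.

**Lemma B.3.** *Let $G=\{\sum_tI(s_t,\pi_t)\le\log N'-\eta b\}$. As $b\to\infty$, uniformly over $N'$ and the observer:*

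*(a) $\mathbb P(E\cap G)\ge\mathbb Q(E\cap G)-o(1)$ for every $E\in\mathcal H_T$.*

*(b) $\mathbb P\big(G\cap\{|\sum_t(g(z_t^J,\pi_t)-\bar g(s_t,\pi_t))|>\eta b\}\big)=o(1)$.*

*Proof.* We may assume $\log N'\ge\eta b$, since otherwise $G$ is empty. Add a dummy policy with a constant observation and $g=0$. As soon as a selected policy would violate the inequality defining $G$, replace it and all later policies by the dummy. This changes neither experiment on $G$. We may therefore assume that the inequality holds surely.

Below, $C$ denotes constants depending only on the fixed data. Define
$$L_t(j)=\prod_{r\le t}\frac{P(o_r|z_r^j,\pi_r)}{\bar P(o_r|s_r,\pi_r)},\qquad\tau=e^{-\eta b/2}.$$
Call $j$ *light at time $t$* if $L_r(j)\le\tau N'$ for all $r\le t$. Every index is light at time $0$. Put $w_t(j)=L_t(j)\mathbf 1\{j\text{ light at }t\}/N'$. For $\mathcal H_t$-measurable variables $Y_j$,
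$$\mathbb E_{\mathbb P}\big[Y_J\mathbf 1\{J\text{ light at }t\}\big]=\mathbb E_{\mathbb Q}\sum_jw_t(j)Y_j.\tag{3}$$
Since $w_t(j)\le\tau$ and $\mathbb E_{\mathbb Q}\sum_jw_t(j)\le1$, we have $\mathbb E_{\mathbb Q}\|w_t\|_2\le\sqrt\tau$.

Let $\varphi(z,s,\pi)$ be a fixed function with mean zero under $z\sim\omega(\cdot|s)$. For every $\mathcal H_{t-1}$-measurable vector $v$,
$$\mathbb E\Big[\Big|\sum_jv_j\varphi(z_t^j,s_t,\pi_t)\Big|\ \Big|\ \mathcal H_{t-1}\Big]\le C\|v\|_2.\tag{4}$$
To see this, bound the absolute value at $\pi_t$ by the sum of the absolute values at all $\pi$. For each fixed $\pi$, the terms are independent and centered given $\mathcal H_{t-1}$ and $s_t$.

*Step 1: the policies barely correlate with a light index.* Fix a function $\psi(z,s,\pi,o)$. Let $\bar\psi(s,\pi)$ be its mean under $\omega$ and $P$, and let $\varphi=\mathbb E_{o\sim P(\cdot|z,\pi)}\psi-\bar\psi$. Set
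$$X_t=\mathbf 1\{J\text{ light at }t-1\}\,\big(\psi(z_t^J,s_t,\pi_t,o_t)-\bar\psi(s_t,\pi_t)\big).$$
Its mean given $(\mathcal H_{t-1},J)$ is $\mathbf 1\{J\text{ light at }t-1\}\,m_t(J)$, where $m_t(j)=\mathbb E[\varphi(z_t^j,s_t,\pi_t)\mid\mathcal H_{t-1}]$.

Apply (3), and then (4) with $v_j=w_{t-1}(j)\,\mathrm{sign}\,m_t(j)$. The expected absolute value of this conditional mean is
$$\mathbb E_{\mathbb Q}\sum_jw_{t-1}(j)|m_t(j)|\le C\sqrt\tau.$$
The rest of $X_t$ is a bounded martingale difference. Hence
$$\mathbb E_{\mathbb P}\Big|\sum_tX_t\Big|\le C(\sqrt T+T\sqrt\tau)=o(b).\tag{5}$$

Take $\psi=\log(P/\bar P)$, set to zero on impossible outcomes, so that $\bar\psi=I$. If $J$ first fails to be light at time $\sigma\le T$, then
$$\sum_tX_t=\log L_\sigma(J)-\sum_{t\le\sigma}I(s_t,\pi_t)>\eta b/2.$$
By (5), $J$ stays light with probability $1-o(1)$. Applying (5) with $\psi=g$ now proves (b).

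*Step 2: the two experiments are close.* Let $Y_t=\sum_jw_t(j)$. Then $Y_0=1$ and $Y_t\le Y_{t-1}+\xi_t$, where
$$\xi_t=\sum_jw_{t-1}(j)\,\frac{P(o_t|z_t^j,\pi_t)-\bar P(o_t|s_t,\pi_t)}{\bar P(o_t|s_t,\pi_t)}.$$
Averaging over $o_t\sim\bar P$ cancels the denominator. Applying (4) for each value of $o_t$ gives $\mathbb E_{\mathbb Q}|\xi_t|\le C\sqrt\tau$. By (3) and Step 1, every $E'\in\mathcal H_T$ satisfies
$$\mathbb P(E')\le\mathbb E_{\mathbb Q}[Y_T\mathbf 1_{E'}]+o(1)\le\mathbb Q(E')+CT\sqrt\tau+o(1).$$
Taking $E'$ to be the complement of $E\cap G$ proves (a). $\square$

## C Proofs for Section 3

### C.1 Proof of Theorem 2

For an episode $t$ in stage $i$, let $e_t=D_i(M^\star;p^t,\mu^t)$. Lemma B.1 gives $\mathbf{SubOpt}\le\mathrm{ndec}_{\lambda n}+\lambda\sum_te_t$.

We bound the sum by the Tempered Aggregation argument of Chen et al. (2022). Let
$$Z_t=\sum_M\mu^t(M)\sqrt{P_i^M(o^t|\pi^t)/P_i^{M^\star}(o^t|\pi^t)}.$$
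Given the past, $Z_t$ has mean $1-e_t/2\le e^{-e_t/2}$. Thus $\mathbb E\prod_tZ_te^{e_t/2}\le1$.

The product $\prod_tZ_t$ telescopes to the average over $M$ of the square root of its likelihood ratio. The term $M=M^\star$ shows that it is at least $1/|\mathcal M|$. Hence $\mathbb E\exp(\frac12\sum_te_t)\le|\mathcal M|$. The two claims follow from Jensen's and Markov's inequalities. $\square$

### C.2 Proof of Theorem 3

Fix a learner whose expected loss is at most $r$ for all models and fixed instructions. We turn it into a strategy for the minimizing player in Definition 1.

Simulate the learner with the instructions $u_i$ chosen by the maximizing player, and draw each observation in stage $i$ from $\mathbb E_{\bar M\sim\bar\mu_i}P_i^{\bar M}(\pi)$. Call the resulting law $\mathbb Q$. Let $p_i$ be the law of the policy in a uniformly random episode of stage $i$, chosen arbitrarily if $n_i=0$. Let $q$ be the mean output. The distribution $p_i$ depends only on $(\bar\mu_1,u_1,\dots,u_{i-1},\bar\mu_i)$, so this strategy is legal.

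For any $M$, apply Lemma B.2 with $\mathbb P$ the law under $(M,u)$ and $F$ the loss of the output. By convexity of $D_{\rm H}^2$,
$$\ell(M,u,q)\le\frac s{s-1}\,r+s\sum_in_iD_i(M;p_i,\bar\mu_i).$$
Thus $\mathrm{ndec}_{sn}\le\frac s{s-1}r$. $\square$

### C.3 Proof of Proposition 5

Let $M=(j_1,\dots,j_{K-1},\beta)\in[m]^{K-1}\times\{\pm1\}$, with loss $\mathbf 1\{d\ne\beta\}$. In stage $i$, a policy is a probe $\pi\in[m]$. The observation contains $\beta\,\mathbf 1\{\pi=j_i\}$ if $i<K$, and $j_{i-1}$ if $i>1$.

Draw $M$ uniformly, and consider the run in which every probe returns zero. In this run, $j_i$ is independent of the probes in stage $i$. Some probe therefore hits its target with probability at most $\sum_in_i/m$. If none does, this run agrees with the real one. The run and the hitting event are independent of $\beta$, which gives the lower bound.

If stages $i$ and $i+1$ are exchanged, the learner reads $j_i$ and then probes it. $\square$

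## D Proofs for Section 4

### D.1 Proof of Proposition 7

Fix $u_{<i}$. A *tail scheme from stage $i$* is defined as in Definition 6, with signals $S_i,\dots,S_{K+1}$ and instructions $u_i,\dots,u_K$. Its *score* is $\mathsf J=\rho-\sum_{j\ge i}\gamma_jC_j$, and $\mu$ denotes the marginal law of its model.

We can mix tail schemes by recording the component in every signal. Both $\mathsf J$ and $\mu$ are affine under mixing. Conversely, conditioning on $S_i$ writes any tail scheme as a mixture of tail schemes with constant $S_i$.

We prove by backward induction that
$$W_i(c;u_{<i})=\sup\{\mathsf J-\langle\mu,c\rangle\}.\tag{6}$$
By the preceding paragraph, restricting to constant $S_i$ does not change the supremum. For $i=K+1$, (6) is the minimax theorem.

Suppose (6) holds at $i+1$. Let $\Sigma$ be the set of pairs $(\mathsf J,\mu)$ of tail schemes from stage $i+1$, where $u_i$ may now be any function of $S_{i+1}$. This set is convex, and
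$$\max_{u_i}W_{i+1}(c';u_{\le i})=\sup_{(\mathsf J,\mu)\in\Sigma}\{\mathsf J-\langle\mu,c'\rangle\}.$$
Substitute this into (1). For fixed $Q$, the objective is affine in $p$ and affine in $(\mathsf J,\mu)$. Sion's minimax theorem gives
$$W_i(c;u_{<i})=\sup_{(\mathsf J,\mu)\in\Sigma}\Big\{\mathsf J-\langle\mu,c\rangle-\gamma_i\inf_Q\max_\pi\mathbb E_{M\sim\mu}\mathrm{KL}\big(P_i^M(\pi)\,\|\,Q(\pi)\big)\Big\}.$$
The distributions $Q(\pi)$ can be chosen separately for each $\pi$, and the infimum for each is the mutual information. The last term is therefore $\gamma_i\mathrm{Cap}_i(\mu)$. This proves (6).

To prove (2), let $v(y)=\sup\{\rho:\sum_ia_iC_i\le y\}$. A scheme with deterministic $M$ has zero cost. By mixing, $v$ is finite, concave and nondecreasing on $[0,\infty)$. By (6), for $\lambda\ge0$,
$$\mathrm{ndec}^{\rm KL}_{\lambda a}+\lambda=\sup_{y\ge0}\{v(y)+\lambda(1-y)\}\ge v(1).$$
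Equality holds when $\lambda$ is a supergradient of $v$ at $1$. If that supergradient is zero, let $\lambda\downarrow0$. $\square$

### D.2 Proof of Theorem 9(a)

Write $b=\log N$ and $T=\sum_in_i=O(b)$. Choose $\lambda$ with $\mathrm{ndec}^{\rm KL}_{\lambda a}+\lambda<\varepsilon$, and let $\eta\in(0,1)$. Let $w^t(f)$ be proportional to the likelihood of $f$ on the observations before episode $t$. In stage $i$, define
$$Q_x^t(\pi)=(1-\eta)\sum_fw^t(f)P_i^{f(x)}(\pi)+\eta\,\mathrm{Unif}(\mathcal O_i).$$

For every context $x$, run Steps 1, 3 and 4 of Algorithm 1 with the KL divergence, parameter $\lambda/b$, references $Q_x^t$ and instructions $u(x)$. This produces distributions $p_x^t$ and an output $q(x)$. On seeing $x_t$, play $\pi^t\sim p_{x_t}^t$.

Apply Lemma B.1 with $M=f^\star(x)$ and average over $x\sim\nu$:
$$\mathbf{SubOpt}\le\mathrm{ndec}^{\rm KL}_{\lambda a}+\frac\lambda b\sum_t\mathbb E[\zeta_t\mid\text{past}],\qquad\zeta_t=\log\frac{P_i^{f^\star(x_t)}(o^t|\pi^t)}{Q^t_{x_t}(o^t|\pi^t)}.$$
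The mixture probabilities telescope to the average likelihood over $\mathcal F$, so $\sum_t\zeta_t\le b+T\log\frac1{1-\eta}$.

The variables $\zeta_t$ are bounded in terms of $\eta$ and the base pipeline. By Azuma's inequality, their conditional means sum to at most $\sum_t\zeta_t+\eta b$ with probability $1-o(1)$, uniformly over lifts. For small enough $\eta$, this gives $\mathbf{SubOpt}\le\varepsilon$. $\square$

### D.3 Proof of Theorem 9(b)

Write $b=\log N$ and $L=K+1$. The concave function $v$ of Appendix D.1 is continuous at $1$. Hence there are a scheme and $\eta>0$ with
$$\rho-3\eta>\varepsilon,\qquad\sum_ia_iC_i\le1-5L\eta.\tag{7}$$
Set $S_{L+1}=(S_L,M)$.

For the analysis only, append a test stage $L$ of $n_L=\lceil b\rceil$ episodes. In each, a fresh context $x_t$ is drawn, the "policy" is a decision $\pi_t\sim q(x_t)$, and the observation is constant. Treat the policy sets of the $L$ stages as disjoint, and drop the stage index from $P_i$. Choose a constant integer $m$ such that $\sum_{i\le K}n_i\log|\mathcal O_i|<m\eta b$ for large $b$.

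**The lift.** A context is a labeled tree of depth $L$ in which every internal vertex has $\lceil e^{(m+1)\eta b}\rceil$ children. Under $\nu$, the root label is distributed as $S_1$. Given that a vertex at depth $l-1$ has label $s$, the labels of its children are drawn independently from the law of $S_{l+1}$ given $S_l=s$.

For a path $j=(j_1,\dots,j_L)$, let $f_j(x)$ be the model in the label of its leaf. Let $u_i^j(x)$ be the instruction determined by the label of $(j_1,\dots,j_i)$. Define
$$\mathcal F=\{f_j:\ j_1j_2\cdots j_L\le e^{(1-\eta)b}\}.$$
At most $y(1+\log y)^{L-1}$ tuples of positive integers have product at most $y\ge1$. Thus $|\mathcal F|\le N$ for large $N$. Now fix any learner for this lift.

**Hybrid experiments.** We will choose integers $N_1,\dots,N_L$ in turn, and draw $J_l\sim\mathrm{Unif}[N_l]$ independently. Let $s_{l,t}$ be the label of $(J_1,\dots,J_{l-1})$ in the context $x_t$.

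For $0\le l\le L$, the experiment $\mathbb H_l$ runs stages $1,\dots,\min(l+1,L)$ with the instructions $u^J$. It draws every observation from
$$\mathbb E\big[P^M(\pi_t)\mid S_{l+1}=s_{l+1,t}\big].$$
It uses only $J_1,\dots,J_l$, so it does not depend on $N_{l+1},\dots,N_L$. The experiment $\mathbb H_L$ is the real interaction with $f_J$.

On stages $1,\dots,l$, the pair $(\mathbb P,\mathbb Q)=(\mathbb H_l,\mathbb H_{l-1})$ is an instance of Lemma B.3. The observer knows $J_{<l}$, which determines all instructions announced so far. The hidden index is $J_l$, and $s_t=s_{l,t}$. The variables $z_t^j$ are the labels of the first $N_l$ children of $(J_1,\dots,J_{l-1})$.

For $o\sim P^M(\pi)$, define
$$I_l(s,\pi)=I(S_{l+1};o\mid S_l=s),\qquad R_l(s,\pi)=I(M;o\mid S_l=s).$$
Then $R_{L+1}=0$, and the chain rule gives
$$R_l(s,\pi)=I_l(s,\pi)+\mathbb E[R_{l+1}(S_{l+1},\pi)\mid S_l=s].\tag{8}$$
Write $\sum^{(l)}$ for a sum over the episodes of stages $1,\dots,l$, and put
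$$\Lambda_l=\textstyle\sum^{(l)}I_l(s_{l,t},\pi_t)\in[0,m\eta b).$$
For $l<L$, let $g_l=R_{l+1}$. Let $g_L(S_{L+1},\pi)$ equal $\ell(M,u,\pi)$ for test policies and zero otherwise. Let $\bar g_l$ be the conditional mean of $g_l$ given $S_l$.

**Choosing the sizes.** We construct events $E_l$, determined by $J_{\le l}$ and stages $1,\dots,l$, such that
$$\mathbb H_l(E_l)\ge m^{-l}-o(1).\tag{9}$$
Let $E_0$ be the whole space. Given $E_{l-1}$, the pigeonhole principle provides $k\in\{0,\dots,m-1\}$ for which $G_l=\{k\eta b\le\Lambda_l<(k+1)\eta b\}$ satisfies
$$\mathbb H_{l-1}(E_{l-1}\cap G_l)\ge\mathbb H_{l-1}(E_{l-1})/m.$$
Set $N_l=\lceil e^{(k+2)\eta b}\rceil$. On $G_l$, for large $b$,
$$\Lambda_l+\eta b\le\log N_l\le\Lambda_l+3\eta b.\tag{10}$$
Let $E_l$ be the subset of $E_{l-1}\cap G_l$ on which
$$\Big|\textstyle\sum^{(l)}\big(g_l(s_{l+1,t},\pi_t)-\bar g_l(s_{l,t},\pi_t)\big)\Big|\le\eta b.\tag{11}$$
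The event $E_{l-1}\cap G_l$ is determined by what the observer sees. By (10), it is contained in the event $G$ of Lemma B.3. The two parts of that lemma give (9).

**The chosen paths belong to the class.** Put $\Psi_l=\sum^{(l)}R_l(s_{l,t},\pi_t)$. For $i\le K$, let $\Gamma_i$ be the sum over stage $i$ of $\mathrm{Cap}_i$, evaluated at the law of $M$ given $S_i=s_{i,t}$. Let $\Gamma_L=0$.

Stage $i$ contributes at most $\Gamma_i$ to $\Psi_i$. On $E_L$, (8) and (11) therefore give
$$\Psi_l\ge\Lambda_l+\Psi_{l+1}-\Gamma_{l+1}-\eta b\qquad(l<L).$$
Also $\Psi_1\le\Gamma_1$ and $\Psi_L=\Lambda_L$. Summing yields
$$\sum_l\Lambda_l\le\sum_i\Gamma_i+K\eta b.$$

Under $\mathbb H_L$, the labels along the path $J$ are i.i.d. across episodes, with the law of the scheme. Hence $\sum_i\Gamma_i\le(\sum_ia_iC_i+\eta)b$ with probability $1-o(1)$. By (9), this event intersects $E_L$ for large $b$. On the intersection, (7) and (10) give
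$$\sum_l\log N_l\le\Big(\sum_ia_iC_i+4L\eta\Big)b\le(1-\eta)b.$$
The numbers $N_l$ are deterministic. Thus $f_J\in\mathcal F$ for every possible value of $J$.

**The loss.** Let $r(s)=\min_d\mathbb E[\ell(M,u,d)\mid S_L=s]$. On $E_L$, (11) shows that the average test loss is at least the average of $r(s_{L,t})$ over the test stage, minus $\eta$.

By Hoeffding's inequality, with probability $1-o(1)$ the first average is at most $\mathbf{SubOpt}+\eta$, and the second is at least $\rho-\eta$. Therefore
$$\mathbb H_L(\mathbf{SubOpt}\ge\rho-3\eta)\ge m^{-L}-o(1).$$
Some fixed path $j$, with its fixed instructions $u^j$, has at least this probability. By (7), the claim holds with $\delta=m^{-L}/2$. $\square$

### D.4 Proof of Proposition 10

In a lift, policies and decisions are functions of $x$, and the observation is $(x,o)$. Both the loss and the squared Hellinger distance are averages over $x\sim\nu$. The minimizing player can play an optimal base strategy separately for each $x$, against the images of the references under $f\mapsto f(x)$. Hence the Nested DEC of a lift is at most that of the base. Theorem 2 with parameter $\lambda/\log N$ gives the first claim.

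If $P\le VP'$, then $\mathrm{KL}(P\|P')\le(2+\log V)D_{\rm H}^2(P,P')$ (Foster et al., 2021, Appendix A). Use the reference $Q=\mathbb E_{\bar M\sim\bar\mu}P_i^{\bar M}$ and the convexity of KL. This gives $\mathrm{ndec}^{\rm KL}_\gamma\ge\mathrm{ndec}_{(2+\log V)\gamma}$. Replacing $\lambda$ by $2\lambda$ in (2) gives the second claim. $\square$

## E Proofs for Section 5

Both converses use losses whose Bayes risk follows a prescribed function.

**Lemma E.1.** *Let $\chi:\Delta(\mathcal M)\to[0,\infty)$ be continuous, let $(\theta_u)$ be finitely many priors, and let $\eta>0$. There are $t>0$ and a loss in $[0,1]$ whose Bayes risks $r_u(\mu)=\min_d\mathbb E_{M\sim\mu}\ell(M,u,d)$ satisfy*
$$r_u(\theta_u)=\tfrac14+t\chi(\theta_u),\qquad r_u(\mu)\le\tfrac14+t(\chi(\mu)+\eta)\quad\text{for all }\mu.$$

*Proof.* Take $\mathcal D=\mathcal M$ and
$$\ell(M,u,d)=\tfrac14\big(1+\theta_u(d)-\mathbf 1\{M=d\}\big)+t\chi(\theta_u).$$
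Then $r_u(\mu)=\frac14+t\chi(\theta_u)-\frac14\max_d(\mu(d)-\theta_u(d))$.

By continuity, there is $\epsilon\in(0,1)$ such that $\chi(\theta_u)\le\chi(\mu)+\eta$ whenever this maximum is at most $\epsilon$. Choosing $t$ with $t\max\chi\le\epsilon/4$ handles all other $\mu$ and keeps the loss in $[0,1]$. $\square$

### E.1 Proof of Theorem 11

Assume statement 1. In any scheme $\mathbb E[\mu_2\mid S_1]=\mu_1$, so
$$C_2\le\mathbb E[\mathrm{cav}\,\mathrm{Cap}(\mu_1)]\le\kappa C_1.$$
Every scheme that is feasible in (2) for $(a_1+\kappa a,a_2)$ is thus feasible for $(a_1,a_2+a)$. This proves statement 2, which contains statement 3.

If statement 1 fails, there is a finite mixture $\theta=\sum_uw_u\theta_u$ with $c^\star:=\sum_uw_u\mathrm{Cap}(\theta_u)>\kappa\,\mathrm{Cap}(\theta)$. Choose $a,\eta>0$ with
$$\kappa\,\mathrm{Cap}(\theta)\le1/a<c^\star-\eta,$$
and apply Lemma E.1 with $\chi=\mathrm{Cap}$.

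The scheme with constant $S_1$, $S_2=S_3=u\sim w$ and $M\sim\theta_u$ shows that $\Phi(\kappa a,0)\ge\frac14+tc^\star$. On the other hand, every scheme feasible for $(0,a)$ has
$$\rho\le\mathbb E[r_u(\mu_2)]\le\tfrac14+t(C_2+\eta)\le\tfrac14+t(1/a+\eta).$$
Hence statement 3 fails. $\square$

### E.2 Proof of Theorem 12

If $\mathrm{Cap}_{\mathsf E'}\le\kappa\,\mathrm{Cap}_{\mathsf E}$, every scheme that is feasible in (2) after the replacement was feasible before it.

Otherwise, choose $\theta$ and $a,\eta>0$ with $\kappa\,\mathrm{Cap}_{\mathsf E}(\theta)\le1/a<\mathrm{Cap}_{\mathsf E'}(\theta)-\eta$. Apply Lemma E.1 with this single prior and $\chi=\mathrm{Cap}_{\mathsf E'}$, in a one-stage pipeline. As above,
$$\Phi_{\mathsf E'}(a)\le\tfrac14+t(1/a+\eta)<\tfrac14+t\,\mathrm{Cap}_{\mathsf E'}(\theta)\le\Phi_{\mathsf E}(\kappa a).\qquad\square$$

### E.3 Proof of Example 13

Let $\beta=a_1h(\frac1{2A})+a_2\log2$.

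For the lower bound, let $S_1$ be a flag that is on with probability $w=\min\{1,1/\beta\}$. Let $u$ be independent and uniform, and let $S_2=S_3=(S_1,u)$. All doors are closed, except that door $u$ is open with probability $1/2$ when the flag is on. This scheme has risk $w/2$ and total cost $w\beta\le1$.

For the upper bound, take any scheme, and let $\rho_i\le1/2$ be its conditional risk given $S_i$. Given $S_1$, consider guessing the more likely state of door $u$ under $\mu_1$. The error is at most the sum, over all doors, of the probability of the less likely state. For some door this probability is therefore at least $\rho_1/A$. By concavity of $h$,
$$\mathrm{Cap}(\mu_1)\ge h(\rho_1/A)\ge2\rho_1h(\tfrac1{2A}).$$
Given $S_2$, the door $u$ is fixed, so $\mathrm{Cap}(\mu_2)\ge h(\rho_2)\ge2\rho_2\log2$. The total cost is thus at least $2\beta\rho$. Every feasible scheme has $\rho\le\frac12\min\{1,1/\beta\}$. $\square$
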